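\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On the Exact Convergence Exponent of Analog Gradient Descent over Arbitrarily Varying Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Gradient-Based Multiple Access (GBMA) algorithm of Sery and Cohen, wireless nodes send their gradients simultaneously without power control, so each gradient arrives multiplied by a channel gain. The existing analysis takes the gains to be independent over time. We ask what remains when they are only known to lie in an interval $[1-\ep,1+\ep]$. Constant gains leave the $1/k$ rate of gradient descent intact. We prove that time-varying gains do not, however small $\ep$ is. For smooth convex losses with a common minimizer and a noiseless channel, the worst-case error after $k$ iterations is of order exactly $k^{-(1-\ep)}$, and no schedule of smaller stepsizes helps. For strongly convex objectives with condition number $\kappa$, the worst-case error floor is of order exactly $\kappa^{\ep}$ times the sum of a heterogeneity term and a noise term, even if all nodes have the same time-averaged gain. For quadratic losses, the exponent drops by at most about $\ep^2/4$ for small $\ep$. Averaging the iterates removes the polynomial factors.
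\end{abstract}

\section{Introduction}

A network edge wishes to fit a model $\theta\in\R^d$ to data held by $N$ wireless nodes. Node $n$ knows only its own convex loss $f_n$, and the goal is to minimize
\begin{equation}\label{eq:F}
F(\theta)=\frac1N\sum_{n=1}^N f_n(\theta).
\end{equation}
When the nodes share a multiple access channel (MAC), the channel itself can add their gradients, at a bandwidth cost that does not grow with $N$.

\subsection{Learning over MAC without Power Control}

The GBMA algorithm \cite{sery} corrects the phase of each channel and leaves its magnitude alone. Each iteration is therefore a gradient step on a reweighted version of (\ref{eq:F}), with weights set by the channel. In \cite{sery} the weights are i.i.d.\ over nodes and slots. The received gradient is then unbiased up to a scale, and the error bounds approach those of centralized gradient descent (GD) as $N$ grows.

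Gains produced by mobility, shadowing or imperfect calibration need not be independent, and often only their range is known. \emph{How fast does GBMA converge when its gains vary arbitrarily within a fixed range?} One might expect the range to affect only the constants. Every reweighted objective is convex and smooth. If the losses are nonnegative and vanish at a common point, then all these objectives have the same minimizers and agree within a constant factor, and GD on any one of them converges at rate $1/k$. We show that this expectation is false.

\subsection{Main Results}

Let the gains lie in $[h_{\min},h_{\max}]$, and define the \emph{ripple} $\ep=(h_{\max}-h_{\min})/(h_{\max}+h_{\min})$.

\noindent\textbf{Convergence rate:} Without noise or heterogeneity, the worst-case error over smooth convex losses is $\Theta(k^{-(1-\ep)})$ (Theorem \ref{th:convex}). For example, gains that vary by a factor of two turn $1/k$ into $k^{-2/3}$. The bounds match up to constants for every schedule of admissible stepsizes.

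\noindent\textbf{Error floor:} Under strong convexity, the worst-case floor is $\Theta(\kappa^\ep(\Delta+\beta\sigma^2))$, where $\Delta$ measures heterogeneity, $\beta$ is the stepsize and $\sigma^2$ is the normalized noise power (Theorem \ref{th:strong}). This determines the order of the transmission energy needed for a given floor.

\noindent\textbf{Quadratic losses:} For least squares, the loss in the exponent is at most quadratic in $\ep$ (Theorem \ref{th:quad}). Experiments on linear regression therefore cannot reveal the worst case.

\subsection{Related Work}

Uncompensated gains are treated in \cite{sery,paul,oksuz} under independence over time. The schemes in \cite{abrar,xiang} handle unequal or changing channel statistics by modifying the transmission or the algorithm. Arbitrary time-varying weights also arise from client participation. Wang and Ji \cite{wang} bound the smallest gradient norm along the run. Cho, Wang and Joshi \cite{cho} bound the floor caused by biased client selection by a quantity proportional to $\kappa\Delta$. For GBMA we obtain $\kappa^\ep\Delta$ and prove that this power is exact.

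For subgradient and stochastic gradient methods, the last iterate can be worse than the average by a logarithmic factor \cite{shamir,harvey,zamani,liu}. Our convex upper bound uses the moving comparator of Zamani and Glineur \cite{zamani}, with power-law weights as in Attia et al.\ \cite{attia}. The latter work obtained the bound $O(k^{-1+\beta L/2})$ for i.i.d.\ sampling of $L$-smooth losses with a common minimizer. That polynomial loss turned out not to be real, since Schliserman and Koren \cite{schliserman} proved the rate $1/k$ up to logarithms. Our main contribution is a construction showing that under varying gains the polynomial loss is real, even for infinitesimal steps. Like \cite{harvey,zamani}, it excites fresh coordinates one after another. There the excitation comes from overshooting a kink. Here the losses are smooth, and it must come from the gains. We know of no earlier polynomial lower bound of this kind for bounded reweighting.

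\emph{Notations:} Norms are Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c,C$ denote positive constants that may change from line to line.

\section{System Model and Problem Statement}\label{sec:model}

Each $f_n:\R^d\to\R$ is convex, differentiable and bounded below. The objective $F$ is $L$-smooth and has a minimizer $\theta^*$. We write $r_0=\|\theta_0-\theta^*\|$ and, following \cite{li}, measure heterogeneity by
\[
\Delta=F(\theta^*)-\frac1N\sum_{n=1}^N\inf f_n\ \ge 0 .
\]
Thus $\Delta=0$ exactly when $\theta^*$ minimizes every $f_n$. After matched filtering and normalization, GBMA with energy coefficient $E_N$ and channel noise variance $\sigma_w^2$ performs
\begin{equation}\label{eq:gbma}
\theta_t=\theta_{t-1}-\beta_t\Big(\frac1N\sum_{n=1}^N h_{n,t}\nabla f_n(\theta_{t-1})+w_t\Big),\qquad t\ge1,
\end{equation}
where $w_t\sim\mathcal N(0,\frac{\sigma^2}{d}I_d)$ and $\sigma^2=d\sigma_w^2/(E_NN^2)$ \cite{sery}.

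A common factor of the gains can be absorbed into the stepsize and the noise. We therefore fix $\ep\in(0,1)$ and assume
\begin{equation}\label{eq:range}
a\triangleq1-\ep\le h_{n,t}\le b\triangleq1+\ep,\qquad 0<\beta_t\le\frac1{bL}.
\end{equation}
The noise $w_t$ is independent of the earlier noise and of the gains up to and including slot $t$. Nothing else is assumed about the gains. We seek the worst case of the error $e_k=\E[F(\theta_k)]-F(\theta^*)$.

\section{Preliminaries}

We use the following standard facts \cite{nesterov,bauschke}.

\begin{lemma}\label{lem:gd}
Let $G$ be convex and $M$-smooth, let $0<\beta\le1/M$, and put $x^+=x-\beta\nabla G(x)$.
\begin{enumerate}
\item[(i)] For all $z$, $\|x^+-z\|^2\le\|x-z\|^2+2\beta(G(z)-G(x^+))$.
\item[(ii)] The map $x\mapsto x^+$ is $1$-Lipschitz. It is $(1-\beta\mu)$-Lipschitz if $G$ is $\mu$-strongly convex.
\item[(iii)] If $G\ge0$, then $\|\nabla G\|^2\le2MG$.
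\item[(iv)] If $G$ is a sum of two finite convex functions, then both are $M$-smooth.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:moreau}
For a proper closed convex function $Q$, the Moreau envelope $x\mapsto\min_z\{Q(z)+\frac12\|x-z\|^2\}$ is convex and $1$-smooth. Its gradient is $x-z$, where $z$ is the minimizer. In particular, this applies to half the squared distance from a nonempty closed convex set.
\end{lemma}

\section{Performance Analysis}

\subsection{The Case of a Convex Objective}

\begin{theorem}\label{th:convex}
Fix $k$ and stepsizes satisfying (\ref{eq:range}). Let $\Lambda=2+L\sum_{t\le k}\beta_t$ and $\bar\beta=\max_{t\le k}\beta_t$.

a) For all losses and gains as in Section \ref{sec:model},
\begin{equation}\label{eq:upper}
e_k\le\frac{80}{1-\ep}\left[\frac{Lr_0^2}{\Lambda^{1-\ep}}+\big(2\ep\Delta+\bar\beta\sigma^2\big)\frac{\Lambda^\ep-1}{\ep}\right].
\end{equation}

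b) Let $q\ge10/\ep$. There are $c,C>0$, depending only on $\ep$ and $q$, with the following property. For every $r_0>0$ and all $N,d\ge C\Lambda^{2/q}$, there are losses with $\Delta=0$, an initial point, and deterministic gains for which the noiseless iteration satisfies
\[
e_k\ge c\,\frac{Lr_0^2}{\Lambda^{1-\ep}}.
\]
\end{theorem}

Part a is proved in Appendix \ref{app:upper}, and part b in Appendix \ref{app:hard}.

\subsection{The Case of a Strongly Convex Objective}

We call a deterministic gain sequence \emph{balanced} if it is periodic and the gain of every node averages to $1$ over a period.

\begin{theorem}\label{th:strong}
Let $\beta_t=\beta$ be constant, let $0<\mu\le L$, and put $\kappa=L/\mu$. The constants $c,C,\kappa_0$ below depend only on $\ep$.

a) If $F$ is $\mu$-strongly convex, then for all $k\ge1/(\beta\mu)$,
\[
e_k\le C\kappa^\ep\left[\mu r_0^2(1+a\beta\mu)^{-k}+\Delta+\beta\sigma^2\right].
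\]

b) Let $\kappa\ge\kappa_0$. Prescribe either any $\Delta>0$ with $\sigma=0$, or any $\sigma>0$ with $\Delta=0$. For all sufficiently large $N$ and $d$, there are losses with $\mu$-strongly convex $F$ and balanced gains such that, from every initial point,
\[
\limsup_{k\to\infty}e_k\ge c\,\kappa^\ep(\Delta+\beta\sigma^2).
\]
\end{theorem}

Appendix \ref{app:strong} contains the proof.

\subsection{The Case of Quadratic Losses}

\begin{theorem}\label{th:quad}
Let all $f_n$ be quadratic, $\Delta=\sigma=0$ and $\beta_t=\beta$. Put $\rho_\ep=\frac{1-\sqrt{1-\ep^2}}{1+\sqrt{1-\ep^2}}$. For every $\rho\in(\rho_\ep,1)$ there is $C=C(\ep,\rho)$ such that $e_k\le Cr_0^2/(\beta k^{1-\rho})$ for all $k\ge1$.
\end{theorem}

Appendix \ref{app:quad} contains the proof. Note that $\rho_\ep<\ep^2$, and that $\rho_\ep\sim\ep^2/4$ as $\ep\to0$. When the gains vary by a factor of two, the error is $O(k^{-0.97})$. We do not know whether $\rho_\ep$ is optimal.

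\subsection{Discussion of the Theorems}

\subsubsection{Constant gains and averaged iterates}
Let $T=\sum_{t\le k}\beta_t$ and $\bar\theta_k=T^{-1}\sum_{t\le k}\beta_t\theta_t$. Summing (\ref{eq:step}) below with $z=\theta^*$ gives
\[
\E[F(\bar\theta_k)]-F(\theta^*)\le\frac1a\Big(\frac{r_0^2}{2T}+2\ep\Delta+\bar\beta\sigma^2\Big).
\]
With constant gains and no noise, the same bound holds for $\theta_k$, because the reweighted objective decreases at every step. The factors $\Lambda^\ep$ and $\kappa^\ep$ are thus caused by variation in time. The edge can remove them by averaging, with no channel knowledge and no extra transmission. It cannot remove them by lowering the stepsize, since the floor $\kappa^\ep\Delta$ does not depend on $\beta$.

\subsubsection{Energy scaling}
Let $\Delta=0$, and fix $\beta$ and a target floor $e_{\rm tar}$. By Theorem \ref{th:strong}, an energy coefficient of order
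\[
E_N\asymp\kappa^\ep\,\frac{\beta d\sigma_w^2}{e_{\rm tar}N^2}
\]
is sufficient, and it is necessary in the worst case when $\kappa$, $N$ and $d$ are large. The $N^{-2}$ scaling of \cite{sery} survives, and the ripple sets the dependence on conditioning.

\subsubsection{A consequence for i.i.d.\ fading}
Run the noiseless instance of Theorem \ref{th:strong}b with i.i.d.\ gains whose support is $[a,b]$. The iterates eventually stay in a fixed ball by (\ref{eq:dist}), and the iterates within one period depend continuously on its gains, uniformly over that ball. Every neighborhood of the bad gain pattern occurs infinitely often. Hence $\limsup_kF(\theta_k)-F(\theta^*)\ge c\kappa^\ep\Delta$ almost surely. These excursions can be extremely rare, and they do not contradict bounds in expectation.

\subsubsection{Scope of the lower bounds}
The bad gains are tailored to the losses, and we have not optimized the constants. The local smoothness constants in our instances may exceed $L$, but this does not affect the exponent. Indeed, apply Theorem \ref{th:convex}b with $N=\lceil C\Lambda^{2/q}\rceil$ and with $L/N$ in place of $L$. Then every $f_n$ is $L$-smooth and $e_k\ge cLr_0^2\Lambda^{-(1-\ep)-2/q}$, where $q$ is arbitrarily large.

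\section{Conclusion}

Without a statistical model for the gains, their range determines the convergence exponent of GBMA. A ripple $\ep$ costs exactly a factor of order $k^\ep$ in the convex rate and $\kappa^\ep$ in the strongly convex floor. A network without power control should therefore report an average of its iterates. The exact exponents for quadratic losses and for a fixed number of nodes remain open.

\section{Appendix}

Two rescalings are used throughout. Multiplying the losses and the noise by a constant, and dividing the stepsizes by it, lets us normalize $L$. Replacing $f_n(\theta)$ by $v^2f_n(\theta/v)$, and $\theta_0,w_t$ by $v\theta_0,vw_t$, preserves $L$ and $\mu$ and multiplies $e_k,r_0^2,\Delta,\sigma^2$ by $v^2$.

\subsection{Proof of Theorem \ref{th:convex}a}\label{app:upper}

Normalize $L=1$, so that $\beta_t\le1$. Put
\[
e(\theta)=F(\theta)-F(\theta^*),\quad \phi_n=\frac{f_n-\inf f_n}N,\quad G_t=\sum_nh_{n,t}\phi_n,\quad \eta=2\ep\Delta+\bar\beta\sigma^2 .
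\]
Then $a(e+\Delta)\le G_t\le b(e+\Delta)$. Since $bF-G_t$ is convex, $G_t$ is $b$-smooth. Let $\tilde\theta_t=\theta_{t-1}-\beta_t\nabla G_t(\theta_{t-1})$. For $z$ determined before slot $t$, we have $\E\|\theta_t-z\|^2=\E\|\tilde\theta_t-z\|^2+\beta_t^2\sigma^2$. Smoothness gives $e_t\le\E e(\tilde\theta_t)+\beta_t^2\sigma^2/2$. Lemma \ref{lem:gd}(i) now yields
\begin{equation}\label{eq:step}
\E\|\theta_t-z\|^2\le\E\|\theta_{t-1}-z\|^2+2\beta_t\big(b\,\E e(z)-ae_t+\eta\big).
\end{equation}

We first find a good iterate near the end of the run. Let $\tau_t=2+\sum_{t<j\le k}\beta_j$, $p=a/2$ and $\gamma_t=\tau_{t-1}^{-p}$. Define $z_1=\theta^*$ and
\[
\gamma_tz_t=\gamma_{t-1}z_{t-1}+(\gamma_t-\gamma_{t-1})\theta_{t-1},\qquad t\ge2 .
\]
Then $\gamma_t(\theta_{t-1}-z_t)=\gamma_{t-1}(\theta_{t-1}-z_{t-1})$. As $\gamma_t$ increases, convexity gives $\gamma_t\E e(z_t)\le\sum_{1\le j<t}(\gamma_{j+1}-\gamma_j)e_j$. Apply (\ref{eq:step}) with $z=z_t$, multiply by $\gamma_t^2/2$, and sum. The distances telescope, and we obtain
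\begin{equation}\label{eq:weighted}
\sum_{t=1}^k\chi_te_t\le\frac{r_0^2}{2\Lambda^a}+\eta\sum_{t=1}^k\beta_t\gamma_t^2\le W\triangleq\frac{r_0^2}{2\Lambda^a}+\eta\,\frac{\Lambda^\ep-1}\ep ,
\end{equation}
where $\chi_t=a\beta_t\gamma_t^2-b(\gamma_{t+1}-\gamma_t)\sum_{j>t}\beta_j\gamma_j$. We have
\[
\gamma_t^2\ge\tau_t^{-2p}-a\beta_t\tau_t^{-2p-1},\qquad
\gamma_{t+1}-\gamma_t\le p\beta_t\tau_t^{-p-1},\qquad
\sum_{j>t}\beta_j\gamma_j\le\frac{\tau_t^{1-p}-2^{1-p}}{1-p}.
\]
The choice of $p$ makes $bp/(1-p)=a$, so the leading terms cancel. Using $\tau_t\ge2$,
\[
\chi_t\ge a\beta_t\tau_t^{-1-p}\big(2^{1-p}-a\beta_t\tau_t^{-p}\big)\ge a\beta_t\tau_t^{-1-p}2^{-p}\ge a\beta_t\tau_t^{-2}.
\]
If $\Lambda\ge3$, the slots with $\tau_t\le3$ have total stepsize at least $1$. By (\ref{eq:weighted}), one of them has $e_t\le9W/a$. If $\Lambda<3$, then $t=0$ has both properties, since $e_0\le r_0^2/2$.

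It remains to pass from this $t$ to $k$. Write $G_j-(e+\Delta)=\ep(G^+-G^-)$, where $G^\pm=\frac12\sum_n(1\pm(h_{n,j}-1)/\ep)\phi_n$. These functions are convex and nonnegative, and their sum is $e+\Delta$. Lemma \ref{lem:gd}(iii),(iv) gives $\|\nabla G_j-\nabla F\|^2\le4\ep^2(e+\Delta)$. With gradients taken at $\theta_{j-1}$,
\[
e(\tilde\theta_j)-e(\theta_{j-1})\le-\beta_j\ip{\nabla F}{\nabla G_j}+\tfrac{\beta_j}2\|\nabla G_j\|^2\le\tfrac{\beta_j}2\|\nabla G_j-\nabla F\|^2 .
\]
Hence $e_j\le(1+2\beta_j)e_{j-1}+\beta_j\eta$. Since $\sum_{j>t}\beta_j\le1$, we get $e_k\le\exp(2)(9W/a+\eta)$. Finally $\eta\le W/\ln2$, so $e_k\le80W/a$, which implies (\ref{eq:upper}). \hfill$\square$

\subsection{Proof of Theorem \ref{th:convex}b}\label{app:hard}

We build a trajectory indexed by a variable $s$ that counts down the remaining total stepsize. Along it the loss is of order $s^{-\ep}$, so it grows as the run proceeds. At any time a single node carries almost all of the loss and has gain $a$. Auxiliary coordinates let this node be replaced at little cost in distance.

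Implied constants depend only on $\ep$ and $q$. The integer $i_0$ is a sufficiently large constant, and $I\ge i_0$ is arbitrary.

\emph{Step 1: A polygonal path.} For $i\ge1$ put
\begin{gather*}
s_i=i^q,\qquad \delta_i=s_{i+1}-s_i,\qquad m_i=s_i^{-\ep},\qquad A_i=\big(4\ep\delta_im_i(1-i^{-1/2})\big)^{1/2},\\
X_i(s)=\frac{A_i}2\Big(a+\frac{bs}{s_i}\Big),\qquad \lambda_i=\frac{bA_i}{2s_i},\qquad S_i(s)=\sum_{l>i}\lambda_lX_l(s),\qquad B_i=\lambda_iA_i+S_i(s_{i+1}).
\end{gather*}
Thus $X_i$ has slope $\lambda_i$ and $X_i(s_i)=A_i$. With $\ep'=\ep+1/(2q)$,
\[
S_i(s)=\ep b\sum_{l>i}\delta_l\big(s_l^{-\ep-1}-s_l^{-\ep'-1}\big)\Big(a+\frac{bs}{s_l}\Big).
\]
For $s\in[s_i,s_{i+1}]$, each of the two sums is within a factor $1+O(1/i)$ of the corresponding integral, and
\[
\ep\int_s^\infty v^{-\gamma-1}\Big(a+\frac{bs}v\Big)dv=\ep\Big(\frac a\gamma+\frac b{1+\gamma}\Big)s^{-\gamma}.
\]
The coefficient on the right equals $1$ at $\gamma=\ep$, and equals some $\omega\in(0,1)$ at $\gamma=\ep'$. Also $\lambda_iA_i=O(m_i/i)$. Therefore, for $s\in[s_i,s_{i+1}]$,
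\begin{equation}\label{eq:S}
\text{both $S_i(s)$ and $B_i$ equal }\ bm_i\big(1-\omega i^{-1/2}+O(1/i)\big).
\end{equation}
In particular, $bm_i/2\le B_i\le bm_i$ for $i\ge i_0$.

For $i_0\le i\le I$, call $[s_i,s_{i+1})$ \emph{stage} $i$. Cut it into $i$ intervals called \emph{pieces}, each closed on the left and open on the right. The $r$th piece from the right has length $2r\delta_i/(i(i+1))\ge1$. On $[s_{i_0},s_{I+1})$ define a continuous nonnegative path $x(s)$ with coordinates $i_0,\dots,I$ and $\infty$, as follows.
\begin{itemize}
\item For $s\ge s_{i+1}$, $x_i(s)=0$. For $s\le s_i$, $x_i(s)=X_i(s)$.
\item As $s$ decreases through the $r$th piece of stage $i$, $x_i$ rises linearly from $(r-1)A_i/i$ to $rA_i/i$. Its speed there is $A_i(i+1)/(2r\delta_i)$.
\item $x_\infty(s)=S_I(s)/\lambda_\infty$, where $\lambda_\infty^2=\sum_{l>I}\lambda_l^2\asymp s_I^{-1-\ep}$.
\end{itemize}
The last coordinate has slope $\lambda_\infty$ and satisfies $\lambda_\infty x_\infty=S_I$. It thus stands in for all indices $l>I$ in the sums below.

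Let $g_j=dx/ds$ on piece $j$. In what follows, $j$ is a piece of stage $i$, $s$ lies in piece $j$, and $j'$ is a piece of stage $i'$. The speed of $x_i$ times $x_i$ is at most $2\ep m_i(1-i^{-1/2})(1+1/i)$. Subtracting this from (\ref{eq:S}) and using $b=a+2\ep$, we get
\begin{equation}\label{eq:own}
\ip{g_j}{x(s)}\ge\frac abB_i+2\ep(1-\omega)m_ii^{-1/2}-O(m_i/i).
\end{equation}
Dropping the one negative coordinate of $g_{j'}$ gives $\ip{g_{j'}}{x(s)}\le\lambda_iA_i+S_i(s)\le B_i$. If $i'\ge i$, it also gives the bound $S_{i'}(s)\le B_{i'}$. If $i'<i$, then $B_i\le2B_{i'}$. So for every $j'$,
\begin{equation}\label{eq:cross}
\ip{g_{j'}}{x(s)}\le\min\{B_i,2B_{i'}\}.
\end{equation}
Finally,
\begin{equation}\label{eq:g}
\|g_j\|^2=O\big(m_i/s_i+i^2A_i^2/\delta_i^2\big)=O(m_ii^{3-q}).
\end{equation}

\emph{Step 2: The losses.} Add one coordinate $u_j$ for each piece, and write $\theta=(x,u)$. Put $\alpha_i=(m_i/i^3)^{1/2}$, and define nonnegative vectors $p_j$ by
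\[
(p_j)_j=\alpha_i,\qquad (p_j)_{j'}=\frac ba\,\alpha_{i'}\min\Big\{1,\frac{2B_i}{B_{i'}}\Big\}\quad(j'\ne j).
\]
Stage $l$ has $l$ pieces, and $m_l=l^{-\ep q}$ with $\ep q\ge10$. Hence
\begin{equation}\label{eq:p}
\|p_j\|^2=O\Big(\sum_{l\ge i}\frac{m_l}{l^2}+\sum_{l<i}\frac{m_i^2}{m_ll^2}\Big)=O(m_i/i).
\end{equation}
Let $\mathcal K=\{(x,u):\ip{g_j}x\le\ip{p_j}u\text{ for all }j\}$. Put $\bar\alpha_j=(\alpha_i+\|g_j\|^2/\alpha_i)/a$, which is $O(\alpha_i)$ by (\ref{eq:g}). Define
\[
\phi_0(\theta)=\tfrac12\,\mathrm{dist}^2(\theta,\mathcal K),\qquad
\phi_j(\theta)=\int_0^{u_j}\min\{\max\{v,0\},\bar\alpha_j\}\,dv .
\]
These functions are convex and nonnegative, and they vanish at the origin. Their sum $F_0$ is $2$-smooth, because the $\phi_j$ act on distinct coordinates. We give each function $\phi$ to its own node as the loss $N\phi$. Any remaining nodes get the zero loss and gain $1$. The construction uses $O(I^2)$ nodes and coordinates.

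The \emph{gains of piece $j$} are $1$ for $\phi_0$, $a$ for $\phi_j$, and $b$ for the other $\phi_{j'}$. They give the objective $G^{(j)}=\phi_0+a\phi_j+b\sum_{j'\ne j}\phi_{j'}$.

\emph{Step 3: An exact trajectory on each piece.} For $s$ in piece $j$, define $\pi(s)$ by setting $\pi_{j'}=(1+1/b)(p_j)_{j'}$ for $j'\ne j$ and choosing $\pi_j$ so that $\ip{p_j}{\pi(s)}=\ip{g_j}{x(s)}$. The slack in (\ref{eq:own}) dominates (\ref{eq:p}) when $i_0$ is large. Together with (\ref{eq:cross}), this gives
\begin{equation}\label{eq:pi}
\frac abB_i\le\alpha_i\pi_j(s)\le B_i .
\end{equation}
For $j'\neq j$ it follows that
\[
\ip{p_{j'}}{\pi(s)}\ge(p_{j'})_j\,\pi_j(s)\ge\min\{B_i,2B_{i'}\}\ge\ip{g_{j'}}{x(s)} .
\]
Thus $(x(s),\pi(s))$ lies in $\mathcal K$ and makes constraint $j$ tight. It is therefore the projection onto $\mathcal K$ of
\[
y(s)\triangleq(x(s),\pi(s))+(g_j,-p_j),
\]
and $\nabla\phi_0(y(s))=(g_j,-p_j)$.

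We now compute $\nabla G^{(j)}$ at $y(s)$. Its $x$ part is $g_j$. For $j'\ne j$, the coordinate $u_{j'}$ equals $(p_j)_{j'}/b\in[0,\bar\alpha_{j'}]$, so the partial derivative is $-(p_j)_{j'}+bu_{j'}=0$. The coordinate $u_j=\pi_j-\alpha_i$ is of order $i^3\alpha_i$ by (\ref{eq:pi}), so it exceeds $\bar\alpha_j$. The corresponding partial derivative is $-\alpha_i+a\bar\alpha_j=\|g_j\|^2/\alpha_i$, which equals $d\pi_j/ds$. We conclude that throughout piece $j$,
\begin{equation}\label{eq:flow}
\nabla G^{(j)}(y(s))=\frac{dy}{ds}\triangleq\nu_j,\qquad \|\nu_j\|^2=O(m_ii^{3-q}).
\end{equation}

Let $R_l=\sup_s|y_l(s)|$ for each coordinate $l$ of $\theta$. This is $O(A_i)$ for $x_i$, $O(s_I^{(1-\ep)/2})$ for $x_\infty$, and $O(i^{3/2}\sqrt{m_i})$ for $u_j$. Hence
\begin{equation}\label{eq:R}
\sum_lR_l^2=O(s_I^{1-\ep}).
\end{equation}

\emph{Step 4: Tracking.} Given stepsizes $\beta_t\le1$, let $\tau_t=s_{i_0}+\sum_{t<t'\le k}\beta_{t'}$, and suppose $\tau_0<s_{I+1}$. In slot $t$, use the gains of the piece $j$ that contains $\tau_{t-1}$. The \emph{defect} of this slot is
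\[
\big\|y(\tau_{t-1})-\beta_t\nabla G^{(j)}(y(\tau_{t-1}))-y(\tau_t)\big\| .
\]
By (\ref{eq:flow}), it is zero if $\tau_t$ lies in the same piece. Otherwise $\tau_t$ lies in the next piece. The defect is then $O(i^{3/2}\sqrt{m_i})$, because $y(s)$ is within that distance of $(x(s),0)$, and $x$ is continuous with slopes bounded by (\ref{eq:g}). Each piece is left at most once. The defects therefore sum to at most
\begin{equation}\label{eq:defect}
\sum_{i\ge i_0}O(i^{5/2}\sqrt{m_i})\le r_*\triangleq C\,i_0^{7/2}\sqrt{m_{i_0}} .
\end{equation}

Let $j$ be the last piece, and put $y_*=y(s_{i_0})$. By (\ref{eq:pi}),
\[
G^{(j)}(y_*)\ge a\bar\alpha_j\big(\pi_j-\alpha_{i_0}-\bar\alpha_j/2\big)\ge am_{i_0}/2-O(m_{i_0}i_0^{-3}).
\]
By convexity, moving a distance $4r_*$ from $y_*$ lowers $G^{(j)}$ by at most $4r_*\|\nu_j\|=O(m_{i_0}i_0^{5-q/2})$. Since $q>10$ and $F_0\ge G^{(j)}/2$, we can now fix $i_0$ so large that
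\begin{equation}\label{eq:ball}
F_0(\theta)\ge e_*\triangleq am_{i_0}/8\quad\text{whenever }\|\theta-y_*\|\le4r_* .
\end{equation}
The constants $r_*$ and $e_*$ do not depend on $I$.

To finish, normalize $L=5$. Let $I$ be the stage that contains $\tau_0$, so that $I^q=s_I=O(\Lambda)$. Start at $\theta_0=y(\tau_0)$, with $\theta^*=0$. Every step is a $1$-Lipschitz map, so (\ref{eq:defect}) gives $\|\theta_k-y_*\|\le r_*$, and hence $e_k\ge e_*$. On the other hand, $r_0^2=O(\Lambda^{1-\ep})$ by (\ref{eq:R}). Rescaling and adding unused coordinates completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{th:strong}}\label{app:strong}

\emph{Part a.} Inequality (\ref{eq:step}) is unchanged by the normalization of $L$. Taking $z=\theta^*$ in it and using $e(\theta)\ge\frac\mu2\|\theta-\theta^*\|^2$, we get by induction
\begin{equation}\label{eq:dist}
\E\|\theta_t-\theta^*\|^2\le(1+a\beta\mu)^{-t}r_0^2+\frac{2\eta}{a\mu}.
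\end{equation}
Apply (\ref{eq:upper}) to the last $m=\lceil1/(\beta\mu)\rceil$ slots, conditionally on the past. For these slots $\kappa\le\Lambda\le4\kappa$. Inserting (\ref{eq:dist}) at $t=k-m$ and using $(1+a\beta\mu)^m\le\exp(2)$ proves the claim.

\emph{Part b, with heterogeneity and no noise.} Normalize $L=5$. Choose $\kappa_0$ so that $\mu\le1$ and $I=\lfloor\kappa^{1/q}\rfloor>i_0$. Take the instance of Appendix \ref{app:hard}, with a run length such that $\tau_0\in[s_I,s_I+1)$. Then $\tau_0$ lies in the leftmost piece $j$ of stage $I$. The vector $\nu=\nu_j$ has three nonzero coordinates, of magnitudes $\lambda_\infty$, at most $A_I/\delta_I$, and $\|g_j\|^2/\alpha_I$. Each of them, multiplied by the corresponding $R_l$, is $O(m_I)$. For every coordinate $l$, let $\nu^{(l)}$ be that coordinate of $\nu$ and put
\[
M_l=\frac{|\nu^{(l)}|+\mu R_l}{2\ep},\qquad \Delta_l=M_lR_l+M_l^2>0 .
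\]
Since $s_I\asymp\kappa\asymp1/\mu$, (\ref{eq:flow}) and (\ref{eq:R}) give
\begin{equation}\label{eq:budget}
\sum_l\Delta_l=O(\kappa^{-\ep}).
\end{equation}

Add a node with the function $\frac\mu2\|\theta\|^2$ and constant gain $1$. For each coordinate $\theta^{(l)}$, add a pair of nodes with the functions $H_l(\theta^{(l)})$ and $H_l(-\theta^{(l)})$, where
\[
H_l(v)=\int_{-\infty}^v\min\{\max\{v'+R_l+M_l,0\},M_l\}\,dv' .
\]
The total objective $F$ is $5$-smooth and $\mu$-strongly convex. The sum of each pair is even and convex, so $\theta^*=0$ and $F-F(0)\ge F_0$. Moreover $0<\Delta=2\sum_lH_l(0)\le2\sum_l\Delta_l$.

On $|\theta^{(l)}|\le R_l$, a pair with gains $1+v$ and $1-v$ adds $2vM_l$ to coordinate $l$ of the gradient. With $|v|\le\ep$, this can be any number of magnitude at most $|\nu^{(l)}|+\mu R_l$. One period of the gain sequence has three phases.
\begin{enumerate}
\item For $K$ slots, use the gains of piece $j$, and let the pairs add $-\nu-\mu y(\tau_0)$. Each step is a $(1-\beta\mu)$-contraction with fixed point $y(\tau_0)$.
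\item Perform the run of Step 4, with the pairs adding $-\mu y(\tau_{t-1})$ in its slot $t$. The added gradients cancel at $y(\tau_{t-1})$, so the defects are those of Step 4.
\item Repeat the first two phases with every gain $h$ replaced by $2-h$. This makes the sequence balanced.
\end{enumerate}
By (\ref{eq:dist}), all late periods start in a ball that does not depend on $K$. Choose $K$ so that their first phase ends within $r_*$ of $y(\tau_0)$. The second phase then ends within $2r_*$ of $y_*$. By (\ref{eq:ball}) and (\ref{eq:budget}), $\limsup_ke_k\ge e_*\ge c\kappa^\ep\Delta$. Rescaling gives any prescribed $\Delta$.

\emph{Part b, with noise and no heterogeneity.} We let the noise supply the offsets $H_l(0)$. Let $D$ be the dimension used so far. Add $d-D$ coordinates, split into blocks $\xi_l\in\R^{d_l}$ with $d_l/d\to\Delta_l/\sum_{l'}\Delta_{l'}$ as $d\to\infty$. Extend the term $\frac\mu2\|\cdot\|^2$ to all coordinates. Replace pair $l$ by the Moreau envelopes of
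\[
\max\big\{\tfrac12\|\xi_l\|^2\pm M_l\theta^{(l)},\,0\big\}.
\]
All functions are now nonnegative and vanish at the origin. So $\Delta=0$ and $F\ge F_0$, and $F$ is still $5$-smooth and $\mu$-strongly convex.

If $|\theta^{(l)}|\le R_l$ and $\|\xi_l\|^2>8\Delta_l$, then the first entry of the maximum is positive at $(\xi_l/2,\theta^{(l)}\mp M_l)$. This point is then the minimizer in Lemma \ref{lem:moreau}, and the gradients of the envelopes are $(\xi_l/2,\pm M_l)$. A pair with gains $1\pm v$ therefore acts on $\theta^{(l)}$ exactly as before, and adds $\xi_l$ to the gradient in its block.

Set $\beta\sigma^2=64\sum_l\Delta_l$, and use the same three phases. Let $\zeta_t$ be the stationary solution of
\[
\zeta_t=(1-\beta(1+\mu))\zeta_{t-1}-\beta w_t',
\]
where $w_t'$ is the channel noise in the new coordinates. The coordinates of $\zeta_t$ are i.i.d.\ centered Gaussians with variance between $\beta\sigma^2/(4d)$ and $\beta\sigma^2/d$. By Chebyshev's inequality, the event that block $l$ of $\zeta_t$ has squared norm above $8\Delta_l$ for every $l$ has probability tending to one as $d\to\infty$.

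In the first two phases, compare the iterate with the earlier reference point extended by $\zeta_t$. At the start of a late period, their expected distance is bounded independently of $K$ and $d$, by (\ref{eq:dist}). Fix $K$ so that $(1-\beta\mu)^K$ times this bound is at most $r_*$. Each defect now has two additional terms. The first is the noise in the original $D$ coordinates, whose mean is at most $\beta\sigma\sqrt{D/d}$. The second is a gradient error. It vanishes on the above event, and is otherwise at most $1+\|\zeta_{t-1}\|$ times a constant independent of $d$. By the Cauchy--Schwarz inequality, its mean also tends to zero.

The length of a period does not depend on $d$. So for large $d$, the second phase ends with the original coordinates at expected distance at most $3r_*$ from $y_*$. Markov's inequality, (\ref{eq:ball}) and (\ref{eq:budget}) give $\limsup_ke_k\ge e_*/4\ge c\kappa^\ep\beta\sigma^2$. Rescaling gives any prescribed $\sigma$. \hfill$\square$

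\subsection{Proof of Theorem \ref{th:quad}}\label{app:quad}

Put $\gamma=(1-\rho)/(1+\rho)$, so that $1-\gamma^2>\ep^2$. For $\lambda>0$ and $u\ge0$, let $(\mathcal Mu)(s)=\lambda\int_s^\infty\exp(-\lambda(v-s))u(v)\,dv$. We first prove a weighted maximal regularity bound, of the kind studied in \cite{pruss}, with an explicit constant:
\begin{equation}\label{eq:schur}
\int_0^\infty s^{\rho-1}(\mathcal Mu)^2\,ds\le\frac1{1-\gamma^2}\int_0^\infty s^{\rho-1}u^2\,ds .
\end{equation}
By scaling, take $\lambda=1$. We use Schur's test with $\psi(s)=s\exp(-\gamma s)$. We have $\mathcal M\psi(s)=\exp(-\gamma s)\big(s+\frac1{1+\gamma}\big)/(1+\gamma)$. Since $\rho=(1-\gamma)/(1+\gamma)$, differentiating $s^\rho\exp((1-\gamma)s)$ shows that
\[
\int_0^v\exp(s-v)\,s^{\rho-1}\mathcal M\psi(s)\,ds=\frac{v^{\rho-1}\psi(v)}{1-\gamma^2}.
\]
The Cauchy--Schwarz bound $(\mathcal Mu)^2\le\mathcal M\psi\cdot\mathcal M(u^2/\psi)$ and Fubini's theorem now give (\ref{eq:schur}).

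Let $H$ be the Hessian of $F$. The Hessian of $G_t$ can be written as $H+H^{1/2}Z_tH^{1/2}$ with $\|Z_t\|\le\ep$. Put $Y_t=H^{1/2}(\theta_t-\theta^*)$ and $U_t=Z_{t+1}Y_t$, with $U_k=0$. Since $\theta^*$ minimizes every loss, $Y_t=(I_d-\beta H)Y_{t-1}-\beta HU_{t-1}$. Hence $Y=Y^0-\mathcal TU$, where $Y^0_t=(I_d-\beta H)^tY_0$. On an eigenvector of $\beta H$ with eigenvalue $x\in[0,1)$,
\[
(\mathcal TU)_t=\sum_{n=1}^tx(1-x)^{n-1}U_{t-n}.
\]
For an integer $n_0\ge1$, use the norm $\|Y\|_*^2=\sum_{t=0}^k(n_0+k-t)^{\rho-1}\|Y_t\|^2$. We bound the norm of $\mathcal T$ on this eigenvector in two ways, assuming $x>0$.

First, let $u=|U_t|$ on the cell $[n_0+k-t,n_0+k-t+1)$, let $u=0$ outside these cells, and take $\lambda=-\ln(1-x)\ge x$. On cell $t$ we have $\mathcal Mu\ge(1-x)^2|(\mathcal TU)_t|$. By (\ref{eq:schur}), the norm is at most $(1-x)^{-2}(1+1/n_0)^{1/2}(1-\gamma^2)^{-1/2}$. Second, a delay by $n$ has norm at most $1+n/n_0$, so the norm is also at most $1+1/(xn_0)$.

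Use the first bound below a small threshold on $x$ and the second above it, and take $n_0$ large. This gives $\ep\|\mathcal T\|\le1-c$, with $c$ and $n_0$ depending only on $\ep$ and $\rho$. As $\|U\|_*\le\ep\|Y\|_*$, we obtain $\|Y\|_*\le\|Y^0\|_*/c$.

The sequence $\|Y^0_t\|^2$ is nonincreasing and has sum at most $r_0^2/\beta$. The weights increase with $t$ and have sum at most $(k+1)^\rho/\rho$. Chebyshev's sum inequality gives $\|Y^0\|_*^2\le r_0^2/(\beta\rho(k+1)^{1-\rho})$. The theorem follows from $2e(\theta_k)=\|Y_k\|^2\le n_0\|Y\|_*^2$. \hfill$\square$

\end{document}
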